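\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Real-time Estimation of Random Walks without Acknowledgments: Beyond the Freshest Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor that receives no acknowledgments does not know which of its updates the receiver is using. This work studies what such a sensor should transmit, and when, to minimize the mean-square error in tracking a $d$-dimensional Gaussian random walk with step covariance $\sigma^2I$. Packets are erased independently with probability $\epsilon$. Their timing and content are arbitrary. So is the receiver, except that it revises an estimate only when a packet from that sensor arrives. As the packet rate $f$ tends to zero, the minimum error is shown to be asymptotic to
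\[
\frac{d^2\sigma^2\sqrt{1+(2+8/d)\epsilon+\epsilon^2}}{2(d+2)(1-\epsilon)f}
\]
for every $\epsilon<1$ if $d\ge2$, and for $\epsilon\le2\sqrt7-5\approx0.29$ if $d=1$. In the remaining scalar cases this value is achievable and within $6\%$ of a lower bound. The policy that attains it does not send the current sample when $\epsilon>0$. It sends a weighted average of that sample and the sensor's guess of the receiver's estimate. Under the same conditions we find the limiting normalized error of many sensors on a collision channel with unacknowledged erasures, both under centralized scheduling and at the throughput of slotted ALOHA. Finally, for feedback-free ALOHA with long frames, we determine the best limiting normalized error when $d\ge2$, and place it between $1.144\sigma^2$ and $1.203\sigma^2$ when $d=1$.
\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Motivation}
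Chen, Liao and Saeedi Bidokhti \cite{CLS} asked how accurately many random walks can be tracked over a collision channel. In their error-based thinning policy, a sensor contends for the channel once the receiver's error passes a threshold. Their approximate analysis gives a normalized error of $e\sigma^2/6$, a third of what age-based thinning obtains at the same throughput.

They also consider a channel that erases collision-free packets with probability $\epsilon$ and feeds back only collisions. For it they obtain $e\sigma^2/(6(1-\epsilon))$, and hence a gain of $3$ at every $\epsilon$ \cite[Section~V]{CLS}. That analysis keeps a sensor active after its packet is erased, so it needs the sensor to learn of the erasure. A collision bit does not reveal it. With collision feedback alone, a sensor cannot compute the error on which the policy is based. Sensors with no downlink at all are in the same position.

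This uncertainty affects when a sensor should transmit. It also affects \emph{what} it should transmit. The usual choice is the current sample, since the source is Markov. But a delivered value stays in use until the next delivery. Without acknowledgments, the time of that delivery depends on earlier packets whose fate the sensor never learned, and the best value to hold depends on them too. We optimize timing and content together.

\subsection{Related Work}
Three lines of work are relevant.

{\bf Sampling with acknowledgments}: On a lossless link, threshold sampling of a Wiener process gains a factor $3$ over periodic sampling \cite{AB,RMB,SPU}, and a factor $(d+2)/d$ in dimension $d$; see \cite{NB}. Threshold policies and Kalman-like estimators are jointly optimal there \cite{LM,NBTV}. Acknowledged losses are treated in \cite{CM,PSS}. In all these models the sensor knows the receiver's error, and a packet carries the current state.

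{\bf Sampling without acknowledgments}: Rabi and Johansson \cite{RJ} compute the cost of level-triggered sampling under packet loss. They and Blind and Allg\"ower \cite{BA} use such formulas to compare access protocols. Triggering on the error that the sender suspects at the receiver is used in vehicular broadcast \cite{HFSK}. Munari \cite{Mun} analyzes two-state sources over ALOHA without feedback. Closest to our setting, Soleymani, Assaad and Baras \cite{SAB} give structural results on threshold scheduling when acknowledgments are unreliable or absent. To our knowledge, none of these works determines the minimum error when packet contents are optimized as well.

{\bf Real-time coding}: Teneketzis \cite{Ten} shows that a real-time encoder for a noisy channel without feedback may use the source state together with its belief about the receiver's memory. In video coding, Zhang, Regunathan and Rose \cite{ZRR} track the first two moments of the decoder's reconstruction at the encoder. We use the same two moments as our state. Bounding the cost of event-based sampling by a potential function is also a known method \cite{CLH}. The potential needed here, and the inequality that bounds its change under an arbitrary packet, are the new elements.

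\subsection{Contributions}
We consider isotropic Gaussian random walks, independent erasures, and \emph{event-driven} receivers, which hold each estimate between deliveries. Our exact results require $d\ge2$, or $d=1$ and $\epsilon\le2\sqrt7-5$.

For one link, Theorem~\ref{thm:link} gives the minimum error in closed form as the packet rate tends to zero. Its converse holds at every rate. For scalar sources with larger $\epsilon$, the upper and lower bounds differ by less than $6\%$. Holding the current sample is strictly suboptimal, whatever the sampling times, if $\epsilon>0$ and either $d\ge2$ or $\epsilon<2\sqrt7-5$ (Proposition~\ref{pro:fresh}). We do not find the optimum for receivers that move their estimate between deliveries. On one link, they can improve on our formula by a factor of at most $\sqrt{1+2/d}$ (Proposition~\ref{pro:any}).

For the unreliable collision channel of \cite{CLS}, Theorem~\ref{thm:coll} gives the best limiting error of a large network at throughput $1/e$ and under centralized scheduling. For $d=1$ and $\epsilon\le2\sqrt7-5$, the former is
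\[
\frac{e\sigma^2}{6(1-\epsilon)}\sqrt{1+10\epsilon+\epsilon^2}.
\]
The square root is the cost of hiding erasures from the sensors. Theorem~\ref{thm:aloha} treats feedback-free ALOHA with long frames, exactly for $d\ge2$ and to within $6\%$ for $d=1$.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:obl} and~\ref{sec:non} analyze oblivious and non-oblivious policies on one link, and Section~\ref{sec:ra} turns to random access. Section~\ref{sec:num} evaluates the formulas and Section~\ref{sec:con} concludes.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, and $A\sim B$ when $A/B\to1$. Throughout,
\[
\nu=d\sigma^2,\qquad \theta=\frac d{d+2},\qquad \rho=1-\theta .
\]
For a loss probability $R\in[0,1)$, let $\Gamma(R)=\sqrt{1+(2+8/d)R+R^2}$ and
\begin{equation}\label{eq:defs}
x(R)=\frac{1-R}{\Gamma(R)},\qquad S(R)=\frac{1+R}{\Gamma(R)},\qquad D(R)=\frac{\theta}{2x(R)} .
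\end{equation}
Since $\Gamma^2=(1-R)^2+4R/\theta$, we have
\begin{equation}\label{eq:ids}
4Rx^2=\theta(1-R)^2(1-x^2),\qquad S^2=\theta+\rho x^2,\qquad \sqrt\theta\le S\le1 .
\end{equation}

\section{System Model}\label{sec:model}
There are $M$ nodes and one receiver. Node $i$ observes
\[
X_i(k+1)=X_i(k)+W_i(k),\qquad X_i(0)=0,
\]
where the $W_i(k)$ are independent $\mathcal N(0,\sigma^2I_d)$ vectors. If exactly one node transmits in slot $k$, its packet is delivered at the end of the slot with probability $1-\epsilon>0$, independently of everything else. Otherwise nothing is delivered. To the receiver, an erased packet looks like an idle slot. The nodes are told whether a collision occurred, and nothing more.

A \emph{policy} specifies when each node transmits, what its packets contain, and how the receiver forms its estimates $\hat X_i(k)$, with $\hat X_i(0)=0$. Packets have unlimited size. A policy is \emph{decentralized} if each node uses only its own source, its own randomness and the collision bits. Our lower bounds also allow each node to see all sources causally.

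\begin{definition}
A receiver is \emph{event-driven} if $\hat X_i(k+1)=\hat X_i(k)$ unless node $i$ delivers a packet in slot $k$. After a delivery, $\hat X_i(k+1)$ may be any function of what the receiver has seen.
\end{definition}
Receivers are event-driven unless we say otherwise. The estimator in \cite[Eq.~(5)]{CLS} is the special case in which a delivery sets $\hat X_i(k+1)=X_i(k)$.

Let $\Delta_i(k)=X_i(k)-\hat X_i(k)$. Following \cite{CLS}, the normalized average estimation error (NAEE) of a policy $\pi$ is
\[
L^\pi(M)=\limsup_{K\to\infty}\frac1{M^2K}\sum_{i=1}^M\sum_{k=1}^K\E|\Delta_i(k)|^2 .
\]
For one link ($M=1$) we drop the index and write $\cE_K=\frac1K\sum_{k=1}^K\E|\Delta(k)|^2$ and $\cE=\limsup_K\cE_K$. If $n_K$ is the expected number of packets sent in the first $K$ slots, the \emph{rate} is $\limsup_Kn_K/K$. We denote by $\cE^*(f)$ the infimum of $\cE$ over policies of rate at most $f$.

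\section{Oblivious Policies and Age of Information}\label{sec:obl}
A policy is \emph{oblivious} if its transmission times are independent of the source. This class is our benchmark. We first reduce an erasure link to a mixture of lossless links.

\begin{lemma}\label{lem:dec}
Fix a policy on one link with any receiver, event-driven or not. Suppose that the channel instead delivers exactly every $h$th packet, with a uniformly random offset, and that each packet carries the node's whole history. Let $\cE_K^{(h)}$ be the least error of an unrestricted receiver in that system. Then
\[
\cE_K\ge\sum_{h\ge1}\pi_h\cE_K^{(h)},\qquad \pi_h=h(1-\epsilon)^2\epsilon^{h-1},\qquad \sum_{h\ge1}h\pi_h=\frac{1+\epsilon}{1-\epsilon}.
\]
\end{lemma}
\begin{proof}
We may add the history to each original packet. Given the source and the last delivered packet, the earlier erasures keep their law. Averaging the estimate over them cannot increase the error. So we may assume that the estimate depends only on the time and the last delivered packet.

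Regard the initial state as the content of all packets numbered zero or lower. The last delivered packet lies $j$ positions behind the last one sent with probability $(1-\epsilon)\epsilon^j$. When every $h$th packet is delivered, this probability is $1/h$ for $0\le j<h$. The claim follows from $\sum_{h>j}\pi_h/h=(1-\epsilon)\epsilon^j$.
\end{proof}

\begin{proposition}\label{pro:obl}
On one link, the least error of oblivious policies of rate at most $f$ is asymptotic to $\nu(1+\epsilon)/(2f(1-\epsilon))$ as $f\to0$.
\end{proposition}
\begin{proof}
As in \cite[Lemma~1]{CLS}, the error is at least $\nu$ times the expected age, with equality when the last sample is held. With $n$ deliveries in $K$ slots, the average age is at least $K/(2(1+n))$. Hence $\cE_K^{(h)}\ge\nu K/(2(1+n_K/h))$ by Jensen's inequality. Lemma~\ref{lem:dec} and Fatou's lemma give the lower bound. Sampling with period $P=\lceil1/f\rceil$ has average age $(P+1)/2+P\epsilon/(1-\epsilon)$, which matches it.
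\end{proof}

\section{Non-oblivious Policies}\label{sec:non}
\subsection{Thinning with Shrunken Samples}
In Algorithm~\ref{alg}, the node keeps a register $m(k)$, which is its conditional mean of the receiver's error. Thus $X(k)-m(k)$ is its guess of the receiver's estimate. It transmits when $|m(k)|$ is large, and it moves the transmitted value toward that guess. The two weights are
\[
a=\frac{1-S(\epsilon)}{1+x(\epsilon)},\qquad r=\epsilon+(1-\epsilon)a=\frac{1-x(\epsilon)}{1+x(\epsilon)} .
\]
For $\epsilon=0$ both vanish, and the algorithm is ordinary threshold sampling.

\begin{algorithm}
\caption{Thinning with shrunken samples (loss probability $\epsilon$, threshold $\beta$)}\label{alg}
\begin{algorithmic}
\STATE Set $m(0)=0$. The receiver holds the last value delivered.
\FOR{$k=0,1,2,\dots$}
\IF{$|m(k)|\ge\beta$}
\STATE Send $X(k)-a\,m(k)$, and set $m(k+1)=r\,m(k)+W(k)$.
\ELSE
\STATE Stay silent, and set $m(k+1)=m(k)+W(k)$.
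\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}
The pair $(d,\epsilon)$ is \emph{regular} if $d\ge2$, or if $d=1$ and $\epsilon\le2\sqrt7-5$.
\end{definition}

\begin{theorem}\label{thm:link}
Consider one link with an event-driven receiver.
\begin{enumerate}
\item For all $d$ and $\epsilon$, Algorithm~\ref{alg} has rate $f\sim\nu/((1-r^2)\beta^2)$ and error $\cE\sim\nu D(\epsilon)/f$ as $\beta\to\infty$.
\item If $(d,\epsilon)$ is regular, then $\cE^*(f)\ge\nu D(\epsilon)/f+\nu/2$ for every $f>0$. Consequently
\[
\lim_{f\to0}f\,\cE^*(f)=\nu D(\epsilon)=\frac{d^2\sigma^2\sqrt{1+(2+8/d)\epsilon+\epsilon^2}}{2(d+2)(1-\epsilon)} .
\]
\item If $d=1$ and $\epsilon>2\sqrt7-5$, then $f\,\cE^*(f)\ge0.55\,\sigma^2/\ln(1/\epsilon)\ge0.946\,\sigma^2D(\epsilon)$ for every $f>0$.
\end{enumerate}
\end{theorem}

Part 1 is proved in Appendix~\ref{app:ach}. The next three subsections prove the converse.

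\subsection{Preliminaries}\label{sec:pre}
We allow any $M$ here, fix a node, and drop its index. Let $\cF_k$ be generated by the random seeds of all nodes and by all sources up to time $k$. Collision bits are functions of the transmission decisions. Hence all decisions in slot $k$ are $\cF_k$-measurable.

Put $R(k)=\epsilon$ if our node is the only transmitter in slot $k$, and $R(k)=1$ otherwise. Given $\cF_k$, it delivers with probability $1-R(k)$, independently of $\hat X(k)$. Define
\[
m=\E[\Delta(k)\mid\cF_k],\qquad y=|m|^2,\qquad v=\E\big[|\Delta(k)-m|^2\,\big|\,\cF_k\big].
\]
Define $m',y',v'$ in the same way from $X(k)-\hat X(k+1)$. We may assume finite second moments, as the lower bounds are trivial otherwise. The fresh increments are independent of the past, so
\begin{equation}\label{eq:step}
m(k+1)=m'(k)+W(k),\qquad v(k+1)=v'(k).
\end{equation}
The conditional law of $X(k)-\hat X(k+1)$ is a mixture that gives weight $R$ to the conditional law of $\Delta(k)$. If the other component has mean $m_1$, then $m-m'=(1-R)(m-m_1)$. By the law of total variance,
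\begin{equation}\label{eq:mix}
v'\ge Rv+\frac R{1-R}\,|m-m'|^2\qquad(R<1).
\end{equation}
This is the only fact about packet contents and decoding that the converse uses.

For parameters $g,\kappa>0$, let $H(w,b)=2gw-w^2-\kappa b^2$ and define the potential
\begin{equation}\label{eq:phi}
\Phi(y,v)=\max_{w\ge0,\ 0\le b\le\rho w}\big\{H(w,b)-2\theta wy-2(w-b)v\big\}.
\end{equation}
Note that $0\le\Phi\le g^2$. The next lemma turns a bound on the increase of $\Phi$ at transmissions into a bound on the error.

\begin{lemma}\label{lem:sum}
Fix $\kappa$. Suppose that random variables $\lambda(k)\ge0$ satisfy
\begin{equation}\label{eq:charge}
\Phi(y'(k),v'(k))-\Phi(y(k),v(k))\le g^2\lambda(k)
\end{equation}
for all $k$ and $g$. Let $\Lambda=\sum_{k<K}\E\lambda(k)$. Then for every $g>0$,
\begin{equation}\label{eq:lagr}
\sum_{k=1}^K\E|\Delta(k)|^2+\frac{g^2(1+\Lambda)}{2\theta\nu}\ge K\Big(g+\frac\nu2\Big).
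\end{equation}
In particular,
\begin{equation}\label{eq:master}
\frac1K\sum_{k=1}^K\E|\Delta(k)|^2\ge\frac\nu2+\frac{\theta\nu K}{2(1+\Lambda)} .
\end{equation}
\end{lemma}
\begin{proof}
Let $(w,b)$ attain the maximum in \eqref{eq:phi} at $(y',v')$. Increasing $w$ preserves feasibility, so $w\ge g-\theta y'-v'$. The objective is a concave quadratic on a convex set. Its value at any feasible $(w_1,b_1)$ is therefore at most $\Phi(y',v')-(w_1-w)^2$. Adding $z$ to $\theta y'$ changes that value by $-2w_1z$. Maximizing over $w_1$ gives
\[
\Phi(y'+z/\theta,v')\le\Phi(y',v')-2wz+z^2 .
\]
By \eqref{eq:step}, one step of the source corresponds to $z=\theta(2\langle m',W\rangle+|W|^2)$. Given $\cF_k$, it has mean $\theta\nu$ and second moment
\[
\theta^2\big(4\sigma^2y'+d(d+2)\sigma^4\big)=2\theta\nu\rho y'+\theta\nu^2 .
\]
Therefore
\[
\E\big[\Phi(y(k+1),v(k+1))\mid\cF_k\big]\le\Phi(y',v')+2\theta\nu\Big(y'+v'-g+\frac\nu2\Big).
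\]
Now use \eqref{eq:charge} and $\E|\Delta(k+1)|^2=\E[y'+v']+\nu$. Summing over $k<K$ and using $0\le\Phi\le g^2$ gives \eqref{eq:lagr}. The choice $g=\theta\nu K/(1+\Lambda)$ gives \eqref{eq:master}.
\end{proof}

\subsection{The Value of One Packet}
In \eqref{eq:charge} we can always take $\lambda=1$, and we can take $\lambda=0$ when $R=1$. The following lemma covers the values in between and is the main step of the converse.

\begin{lemma}\label{lem:packet}
Let $0<R<1$, $x=x(R)$ and $S=S(R)$, and assume \eqref{eq:mix}. Then $\Phi(y',v')-\Phi(y,v)\le g^2\lambda$ in each of these cases:
\begin{enumerate}
\item[(a)] $(d,R)$ is regular, $\kappa=(1+S)/(2\rho)$ and $\lambda=x$;
\item[(b)] $d\ge2$, $\kappa=(1+S_*)/(2\rho)$ with $S_*\in[\sqrt\theta,1]$, and $\lambda=x/(1-(S-S_*)^2)$;
\item[(c)] $d=1$, $\kappa=3/2$ and $\lambda=\frac{10}{33}\ln(1/R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
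{\bf (i) Eliminating the packet content.} Let $(w,b)$ attain the maximum at $(y',v')$. If $w=0$, then $\Phi(y',v')=0$ and there is nothing to prove. Otherwise put $p=w-b\in[\theta w,w]$ and define
\begin{equation}\label{eq:flow}
\tilde p=Rp,\qquad \frac1{\tilde w}=\frac1w+\frac{\theta(1-R)}{Rp},\qquad \tilde b=\tilde w-\tilde p .
\end{equation}
For $A,B>0$ we have $A|m'|^2+B|m-m'|^2\ge\frac{AB}{A+B}|m|^2$. Apply this with $A=\theta w$ and $B=pR/(1-R)$. Together with \eqref{eq:mix}, it gives
\begin{equation}\label{eq:harm}
\theta wy'+pv'\ge\theta\tilde wy+\tilde pv ,
\end{equation}
and equality requires $m'=(\tilde w/w)m$. Moreover,
\begin{equation}\label{eq:ratio}
\frac{\tilde p}{\tilde w}=R\,\frac pw+(1-R)\theta\in\Big[\theta,\frac pw\Big].
\end{equation}
So $(\tilde w,\tilde b)$ is feasible, and $Rw\le\tilde w<w$. Using $(\tilde w,\tilde b)$ as a trial point for $\Phi(y,v)$, we obtain
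\begin{equation}\label{eq:dual}
\Phi(y',v')-\Phi(y,v)\le H(w,b)-H(\tilde w,\tilde b).
\end{equation}

{\bf (ii) Reduction to one variable.} Put $\delta=w-\tilde w$ and $t=x(w+\tilde w)/\delta$. Since $\tilde w\ge Rw$ and $(1+R)/(1-R)=S/x$, we have $t\ge S$. From \eqref{eq:flow} and \eqref{eq:ids},
\[
(1-R)p=\frac{\theta(1-R)^2w\tilde w}{R\delta}=\delta\,\frac{t^2-x^2}{1-x^2}.
\]
It follows that
\[
b-\tilde b=\delta\,\frac{1-t^2}{1-x^2},\qquad b+\tilde b=\frac\delta x\Big(t-S\,\frac{t^2-x^2}{1-x^2}\Big).
\]
Define
\[
J(t)=(1+t)\Big(t-S\,\frac{t^2-x^2}{1-x^2}\Big),\qquad \gamma=\frac{2\rho\kappa}{1+S}.
\]
The identity $1-S^2=\rho(1-x^2)$ gives $J(S)=\rho S(1+S)$. With $J(1)=2(1-S)$, it also gives $\kappa/(1-x^2)=\gamma/J(1)$. Hence
\begin{equation}\label{eq:Q}
H(w,b)-H(\tilde w,\tilde b)=2g\delta-\frac{\delta^2}xQ(t),\qquad Q(t)=1+(1-t)\Big(\gamma\frac{J(t)}{J(1)}-1\Big).
\end{equation}
Whenever $Q(t)>0$, this difference is at most $g^2x/Q(t)$.

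{\bf (iii) Concavity.} For $t\ge S$ we have $J''(t)\le2-2S-6S^2<0$, because $S^2\ge\theta\ge1/3$. So $J$ lies above its chord on $[S,1]$, and below the extension of that chord on $[1,\infty)$. In terms of
\[
\eta=\frac{J(S)-J(1)}{(1-S)J(1)}=\frac1{1-S}\Big(\frac{\rho S(1+S)}{2(1-S)}-1\Big),
\]
both cases yield
\begin{equation}\label{eq:Qlow}
Q(t)\ge1+(\gamma-1)(1-t)+\gamma\eta(1-t)^2 .
\end{equation}
If $d\ge2$, then $S\ge\sqrt\theta\ge1/\sqrt2$ gives
\[
\eta\ge\frac{\sqrt\theta(1+\sqrt\theta)^2/2-1}{1-\sqrt\theta}>0.1 .
\]
If $d=1$, then $\eta\ge0$ is equivalent to $S^2+4S\ge3$. This means $S\ge\sqrt7-2$, or equivalently $R\le2\sqrt7-5$.

In case (a), $\gamma=1$ and $\eta\ge0$, so $Q\ge1$. In case (b), $\gamma=(1+S_*)/(1+S)$, and minimizing \eqref{eq:Qlow} over $t$ gives
\[
Q\ge1-\frac{(S-S_*)^2}{4\eta(1+S)(1+S_*)}\ge1-(S-S_*)^2 .
\]
Case (c) is derived from \eqref{eq:dual} in Appendix~\ref{app:scalar}.
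\end{proof}

\subsection{The Closed Form of the Minimum Error}
\begin{proof}[Proof of Theorem~\ref{thm:link}, parts 2 and 3]
Let $(d,\epsilon)$ be regular. By Lemma~\ref{lem:packet}(a), \eqref{eq:charge} holds with $\lambda(k)=x(\epsilon)$ in slots with a transmission and $\lambda(k)=0$ in the others. This includes $\epsilon=0$, since $x(0)=1$. Thus $\Lambda=x(\epsilon)n_K$, and letting $K\to\infty$ in \eqref{eq:master} proves the bound in part 2. The limit then follows from part 1.

Lemma~\ref{lem:packet}(c) gives the first inequality of part 3 in the same way. For the second, put $u=\frac12\ln(1/\epsilon)<0.617$. From $\sinh^2u\ge u^2(1+u^2/3+2u^4/45)$ we get $u^2/\sinh^2u\le1-u^2/3+u^4/15$. Therefore
\[
D(\epsilon)\ln\frac1\epsilon=\frac13\sqrt{u^2+\frac{3u^2}{\sinh^2u}}\le\frac13\sqrt{3+\frac{u^4}5}<0.581,
\]
and $0.55/0.581>0.946$.
\end{proof}

\begin{remark}
By Proposition~\ref{pro:obl}, the low-rate gain of Algorithm~\ref{alg} over oblivious policies is $S(\epsilon)/\theta$. For $d=1$ this equals $3(1+\epsilon)/\sqrt{1+10\epsilon+\epsilon^2}$, which falls from $3$ to $\sqrt3$ as $\epsilon$ goes from $0$ to $1$.
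\end{remark}

\subsection{Other Classes of Receivers}
We first show that no choice of sampling times makes up for holding the current sample.

\begin{proposition}\label{pro:fresh}
Let $\epsilon>0$, and let $d\ge2$ or $\epsilon<2\sqrt7-5$. There is a constant $D'>D(\epsilon)$, depending only on $d$ and $\epsilon$, with the following property. On one link, every policy of rate at most $f$ in which a delivery sets $\hat X(k+1)=X(k)$ has $\cE\ge\nu D'/f$.
\end{proposition}
\begin{proof}
For such a policy a transmission gives $m'=\epsilon m$ and $y'+v'=\epsilon(y+v)$. The function $\Phi$ is continuous, and it vanishes when $\theta(y+v)\ge g$. So $\Phi(y',v')-\Phi(y,v)$ is a continuous function of $(y,v)$ that is nonpositive outside a compact set. Take $\kappa$ as in Lemma~\ref{lem:packet}(a), and suppose that this function equals $g^2x$ somewhere.

Here $\eta>0$, so \eqref{eq:Q} and \eqref{eq:Qlow} force $t=1$ and $\delta=gx$. Then $\tilde w=g(1-x)/2$, $\tilde b=g(1-S)/2$ and $\tilde w/w=r>\epsilon$. Equality in \eqref{eq:harm} now forces $m=0$.

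Equality in \eqref{eq:dual} also makes $(\tilde w,\tilde b)$ the maximizer at $(y,v)$. It is an interior point of the feasible set, since $t>S$ and $\tilde b>0$. The first-order conditions give $v=\kappa\tilde b$ and $\theta y=g-v-\tilde w=g(1+x)^2/4>0$, a contradiction.

By compactness, and by homogeneity in $(g,y,v)$, \eqref{eq:charge} holds at transmissions with a constant $\lambda<x$. Lemma~\ref{lem:sum} completes the proof.
\end{proof}

In the other direction, an unrestricted receiver can draw inferences from silence. Its advantage is bounded.

\begin{proposition}\label{pro:any}
For all $d$ and $\epsilon$, every policy of rate at most $f$ on one link, with any receiver, has $\cE\ge S(\epsilon)\,\nu D(\epsilon)/f\ge\sqrt\theta\,\nu D(\epsilon)/f$.
\end{proposition}
\begin{proof}
We use the following result of \cite{LM} ($d=1$) and \cite{NBTV} (all $d$). On a lossless link with a finite horizon, the expected total squared error plus a fixed price per packet is minimized, over all sampling policies and estimators, by a pair whose estimator holds the last sample. Extra packet content does not help there, since the problem restarts from a commonly known state at each delivery.

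Thus \eqref{eq:lagr}, with $\lambda=1$ per packet, holds on a lossless link for every receiver. It follows that $\cE_K^{(h)}\ge\theta\nu K/(2(1+n_K/h))$. Lemma~\ref{lem:dec} and Fatou's lemma give $\cE\ge\theta\nu(1+\epsilon)/(2f(1-\epsilon))$, which is the claim.
\end{proof}

\section{Unreliable Random Access Channels}\label{sec:ra}
\subsection{Collision Feedback Only}
We return to $M$ nodes. The \emph{throughput} of a policy is the upper limit of the expected fraction of slots with exactly one transmitter.

\begin{theorem}\label{thm:coll}
Let the receiver be event-driven.
\begin{enumerate}
\item If $(d,\epsilon)$ is regular, then for every $M$, each policy with throughput at most $c$ has $L^\pi(M)\ge\nu D(\epsilon)/c$. Otherwise this holds with an extra factor $0.946$.
\item For all $d$ and $\epsilon$, as $M\to\infty$, there are decentralized policies with throughput at most $1/e$ and $L^\pi(M)\le e\nu D(\epsilon)+o(1)$. There are centralized policies with $L^\pi(M)\le\nu D(\epsilon)+o(1)$.
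\end{enumerate}
For regular pairs, the best limiting NAEE is therefore $e\nu D(\epsilon)$ at throughput $1/e$, and $\nu D(\epsilon)$ under centralized scheduling.
\end{theorem}
\begin{proof}
Apply \eqref{eq:master} to each node. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:net}
\frac1{M^2K}\sum_{i=1}^M\sum_{k=1}^K\E|\Delta_i(k)|^2\ge\frac{\theta\nu K}{2(M+\sum_i\Lambda_i)} .
\end{equation}
Only a lone transmitter has $R<1$. So in the regular case Lemma~\ref{lem:packet}(a) gives $\sum_i\Lambda_i\le x(\epsilon)cK+o(K)$. In the other case use Lemma~\ref{lem:packet}(c). Part 2 is proved in Appendix~\ref{app:frames}.
\end{proof}

\begin{remark}
Round robin has limiting NAEE $\nu(1+\epsilon)/(2(1-\epsilon))$. For $d=1$ and $\epsilon=0$, it loses to thinning at throughput $1/e$. By Theorem~\ref{thm:coll}, once $\epsilon\ge0.03$ it beats every policy that has throughput at most $1/e$ and an event-driven receiver.
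\end{remark}

\subsection{No Feedback}
Now remove the collision bits too, and fix the access rule to be framed ALOHA. Time is cut into frames of $T\ge2$ slots. At the start of a frame, each node decides whether to send one packet and fixes its content. The radio places the packet in a uniformly random slot, independently of everything else, and does not report that slot to the policy. Packets are lost only through collisions. The event-driven receiver revises its estimates at the end of the frame.

A policy may vary the load from frame to frame, and the loss probability varies with it. Define
\[
F_*=\max_{G>0}\ G\,x(1-e^{-G}).
\]

\begin{theorem}\label{thm:aloha}
Consider feedback-free framed ALOHA as described above.
\begin{enumerate}
\item If $d\ge2$, every policy has $L^\pi(M)\ge\theta\nu/(2(F_*+1/T))$. As $M\to\infty$, the best limiting NAEE over all policies with $T\to\infty$ is
\[
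\frac{\theta\nu}{2F_*}=\nu\,\min_{G>0}\frac{\sqrt{\theta\big((2e^G-1)^2-\rho\big)}}{2G},
\]
and decentralized policies attain it.
\item If $d=1$, the best limiting NAEE over policies with $T\to\infty$ lies between $0.55\,\sigma^2/(\ln2)^2$ and $5\sigma^2/(6\ln2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The estimate is constant within a frame, so the expected error in any slot is at least that at the start of its frame. Section~\ref{sec:pre} applies to the frame starts, with $T\nu$ in place of $\nu$. If $n\ge1$ nodes transmit, each has loss probability $R=1-(1-1/T)^{n-1}$. With $G=\ln(1/(1-R))$, this gives $n\le1+TG$.

Let $d\ge2$, and let $S_*$ be the value of $S$ at a maximizer in the definition of $F_*$. Appendix~\ref{app:load} shows that
\begin{equation}\label{eq:load}
G\,x(R)\le F_*\big(1-(S(R)-S_*)^2\big)\qquad\text{for all }R\in(0,1).
\end{equation}
By Lemma~\ref{lem:packet}(b), one value of $\kappa$ then serves all loads, with $\lambda\le1$ and $G\lambda\le F_*$. Each frame contributes at most $n\lambda\le1+TF_*$ to $\sum_i\Lambda_i$. The lower bound follows from \eqref{eq:net}.

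For $d=1$, use Lemma~\ref{lem:packet}(c) and the standard inequality $\ln R\,\ln(1-R)\le(\ln2)^2$. They give $G\lambda\le\frac{10}{33}(\ln2)^2$, and the same argument applies.

Appendix~\ref{app:frames} shows that $\nu D(1-e^{-G})/G$ is achievable for all $d$ and $G$. For $d=1$ take $G=\ln2$, where $D(1/2)=5/6$.
\end{proof}

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates the scalar formulas; no simulation is involved. Level-triggered sampling sends the current sample whenever the source has moved a fixed distance since the last transmission. Its cost is $(1+5\epsilon)/(6(1-\epsilon))$ \cite{RJ}. As losses grow it gives up nearly all of its advantage over oblivious sampling, while Algorithm~\ref{alg} keeps a gain of at least $\sqrt3$.

\begin{table}[ht]
\centering
\caption{Low-rate values of $f\cE/\sigma^2$ for $d=1$ and an event-driven receiver.}\label{tab}
\begin{tabular}{c|cccc|c}
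$\epsilon$ & Oblivious & Level-triggered & Algorithm~\ref{alg} & Lower bound & Weight $a$\\\hline
0 & 0.500 & 0.167 & 0.167 & 0.167 & 0\\
0.10 & 0.611 & 0.278 & 0.263 & 0.263 & 0.137\\
0.25 & 0.833 & 0.500 & 0.419 & 0.419 & 0.242\\
0.50 & 1.500 & 1.167 & 0.833 & 0.793 & 0.333\\
0.90 & 9.500 & 9.167 & 5.480 & 5.220 & 0.410
\end{tabular}
\end{table}

For feedback-free ALOHA, the scalar bounds in Theorem~\ref{thm:aloha} are about $1.145\sigma^2$ and $1.202\sigma^2$. The fixed-rate policies simulated in \cite{CLS}, which also use no feedback, have NAEE near $e\sigma^2$. For $d=2$ the limit in Theorem~\ref{thm:aloha} is about $1.49\nu$, reached at load $G\approx0.72$.

\section{Conclusion and Future Work}\label{sec:con}
For event-driven receivers and regular $(d,\epsilon)$, we found the least low-rate error with which a Gaussian random walk can be tracked over an erasure link without acknowledgments. It is attained by a threshold on the sensor's mean of the receiver's error, together with a shrunken sample. The same potential gives the limits for centralized scheduling, for access at ALOHA throughput and, when $d\ge2$, for feedback-free framed ALOHA.

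Three questions remain. The first is the gap of under $6\%$ for scalar sources with $\epsilon>2\sqrt7-5$. The second is the exact optimum for receivers that use silence. The third is the best decentralized NAEE with collision feedback when throughput is not restricted. For regular pairs, Theorem~\ref{thm:coll} places it between $\nu D(\epsilon)$ and $e\nu D(\epsilon)$ in the limit.

\appendices
\section{Proof of Theorem~\ref{thm:link}, Part 1}\label{app:ach}
A delivered packet leaves the error $am$. Hence a transmission gives $m'=\epsilon m+(1-\epsilon)am=rm$, and the register is the conditional mean of Section~\ref{sec:pre}. Equality holds in \eqref{eq:mix}. By \eqref{eq:ids}, $\epsilon(1-r)^2=\theta r(1-\epsilon)^2$, so at a transmission
\begin{equation}\label{eq:vrec}
y'=r^2y,\qquad v'=\epsilon v+(1-\epsilon)\theta ry .
\end{equation}

The overshoot $Z(k)=(|m(k)|-\beta)^+$ satisfies $Z(k+1)\le rZ(k)+|W(k)|$. Its moments are therefore bounded uniformly in $k$ and $\beta$. The chain $m(k)$ has a transition density that is bounded below on compact sets, so this drift condition makes it geometrically ergodic. Given the past, the node transmits in the next slot with probability at least $p_0=\Pr(\mathcal N(0,\sigma^2)\ge\beta)>0$. Times between transmissions thus have geometric tails, and by \eqref{eq:vrec}, $v$ forgets its initial value. We may therefore compute in the stationary regime.

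Let $f$ be the probability of a transmission, and let $\E_1$ denote expectation given one. Stationarity of $y$ and $y^2$ gives
\begin{equation}\label{eq:bal}
f(1-r^2)\E_1y=\nu,\qquad f(1-r^4)\E_1y^2=\frac{2\nu}\theta\Big(\E y-\frac\nu2\Big).
\end{equation}
Put $\zeta=(\E_1Z^4)^{1/4}$. Then $\zeta^4=\E Z^4/f=O((\beta+\zeta)^2)$ by the first identity, so $\zeta=O(\sqrt\beta)$. Hence $\E_1(y-\beta^2)^2=o(\beta^4)$, and \eqref{eq:bal} yields
\[
f\sim\frac\nu{(1-r^2)\beta^2},\qquad \E y\sim\frac{\theta(1+r^2)\beta^2}2 .
\]

Let $\bar v=v-\theta r\beta^2$. The values at successive transmissions form a stationary sequence under $\E_1$. By \eqref{eq:vrec} and Minkowski's inequality, $\E_1\bar v^2=o(\beta^4)$. Stationarity of $\bar vy$ then gives
\[
\nu\,\E\bar v=f\,\E_1[\bar vy-\bar v'y']=o(\beta^2).
\]
So $\cE=\E y+\E v\sim\theta(1+r)^2\beta^2/2$, and
\[
f\cE\to\frac{\theta\nu(1+r)}{2(1-r)}=\frac{\theta\nu}{2x(\epsilon)}=\nu D(\epsilon).
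\]

\section{Proof of Lemma~\ref{lem:packet}(c)}\label{app:scalar}
Let $w(s),p(s),b(s)$ be the images of $w,p,b$ under \eqref{eq:flow} with $e^{-s}$ in place of $R$. Put $q=p(s)/w(s)$, which lies in $[1/3,1]$. By \eqref{eq:flow} and \eqref{eq:ratio}, $\dot p=-p$ and $\dot q=\frac13-q$. Hence $\dot w=-w/(3q)$ and $\dot b=w(q-1/(3q))$. With $\kappa=3/2$,
\[
-\frac{d}{ds}H(w,b)=\frac{2w}{3q}\big(g-wP(q)\big),\qquad P(q)=1+\tfrac32(1-q)(1-3q^2).
\]
We claim that $qP(q)\ge0.55$ on $[1/3,1]$. Maximizing over $w$ then bounds the derivative by $g^2/(6qP(q))\le\frac{10}{33}g^2$. Integrating over $0\le s\le\ln(1/R)$ and using \eqref{eq:dual} proves (c).

To check the claim, put $u=q-0.7$ and $A(q)=90q^2+36q-23.7$. Then
\[
20\big(qP(q)-0.55\big)=90q^4-90q^3-30q^2+50q-11=A(q)u^2+(0.039-0.82u).
\]
On $[1/3,0.4]$ the first term is at least $-0.23$ and the second is at least $0.28$. On $[0.4,0.74]$ both are nonnegative. On $[0.74,1]$ we have $A(q)\ge50$, and $50u^2-0.82u+0.039$ has negative discriminant.

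\section{Achievability in Theorems~\ref{thm:coll} and~\ref{thm:aloha}}\label{app:frames}
\begin{lemma}\label{lem:frames}
Consider a rule that serves $n$ active nodes in a frame of $T$ slots, using fresh randomness in each frame. Suppose that each active node loses its packet with probability $\ell_T(n)$, where
\begin{enumerate}
\item $\ell_T(n)\to R<1$ whenever $T\to\infty$ and $n/T\to G$;
\item $\limsup_{T\to\infty}\max_{n\le CT}\ell_T(n)<1$ for every $C$.
\end{enumerate}
Then NAEE at most $\nu D(R)/G+o(1)$ is achievable as $M\to\infty$, with $T\to\infty$ and with at most $GT$ active nodes per frame on average.
\end{lemma}
\begin{proof}
Each node runs Algorithm~\ref{alg}, with loss probability $R$ and threshold $\beta$, on the walk $X_i(jT)/\sqrt T$, $j=0,1,\dots$. It draws its initial register from the stationary law. It is active in the frames in which the algorithm transmits. The registers do not depend on the channel, so they are independent across nodes. Let $f$ be the probability of being active, and take $T=\lceil fM/G\rceil$. For fixed $\beta$, $n/T\to G$ in probability in each frame, and always $n/T\le G/f$.

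Fix a node and a frame start, and let $A$ be the age, in frames, of the value held for that node. The normalized mean-square error is
\[
\sum_{j\ge1}\E\big[|Y_j|^2\Pr(A=j\mid\text{all sources and registers})\big].
\]
Here $Y_j$ is the normalized displacement over the last $j$ frames, plus $a$ times the register $j$ frames ago. Its fourth moment is $O(j^2)$ for fixed $\beta$.

By condition 2 and the bound $p_0$ of Appendix~\ref{app:ach}, $A$ has a geometric tail uniformly in large $M$. So the series is dominated, by the Cauchy--Schwarz inequality, and the initial estimate has no effect on the long-run average. By condition 1, each term converges to its value for independent losses of probability $R$. The sum therefore converges to the single-link error $\cE$ of Algorithm~\ref{alg}.

Inside a frame, the normalized source moves by at most $\sqrt\nu$ in $L^2$. Slots that follow a delivery in the same frame add at most $2f\,\E_1y+2\nu$ to the mean-square error, which is $O(1)$ as $\beta\to\infty$ by \eqref{eq:bal}. Thus
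\[
\limsup_{M\to\infty}L^\pi(M)\le\frac fG\Big(\big(\sqrt{\cE}+\sqrt\nu\big)^2+O(1)\Big).
\]
The right side tends to $\nu D(R)/G$ as $\beta\to\infty$. A diagonal choice of $\beta$ finishes the proof.
\end{proof}

We apply the lemma to three rules, each of which satisfies condition 2.

\emph{Centralized scheduling.} Serve $\min(n,T)$ active nodes chosen uniformly at random. Then $G=1$ and $R=\epsilon$.

\emph{Collision feedback.} Fix $B$ and divide the frame into subframes of lengths $\lfloor Te^{-1}(1-e^{-1})^{j-1}\rfloor$, $j=1,\dots,B$. An active node picks a uniform slot in each subframe until one of its transmissions is collision-free. Take $G=1/e$. By the law of large numbers and induction on $j$, the load in each subframe tends to $1$, and a fraction $1-e^{-1}$ of its contenders move on. Thus $R=\epsilon+(1-\epsilon)(1-e^{-1})^B$. Each activation gives at most one collision-free slot, so the throughput is at most $1/e$. Now let $B\to\infty$ and use the continuity of $D$.

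\emph{No feedback.} Framed ALOHA satisfies condition 1 for every $G$, with $R=1-e^{-G}$.

\section{Proof of \eqref{eq:load}}\label{app:load}
Here $\rho\le1/2\le\theta$. Regard $F=Gx$ as a function of $x\in(0,1)$, with $S=\sqrt{\theta+\rho x^2}$. Put $u=S/x=(1+R)/(1-R)$. Then
\[
F=x\ln\frac{x+S}{2x}=\sqrt{\frac{\theta}{u^2-\rho}}\ \ln\frac{1+u}2 .
\]
The first form shows that $F$ vanishes at both ends of the interval and that $F_*\le\max_xx\ln(1/x)=1/e$.

Suppose first that $x\ge1/2$, so that $u\le2$. The function $\ln(\frac{1+u}2)/\sqrt{u^2-1/2}$ is increasing on $[1,2]$, as one checks using $\ln\frac{1+u}2\le\frac{u-1}2$. Comparison with $u=3$ gives
\[
\frac F{F_*}\le\frac{\ln\frac{1+u}2}{\ln2}\sqrt{\frac{9-\rho}{u^2-\rho}}\le\frac{\ln(3/2)}{\ln2}\sqrt{\frac{8.5}{3.5}}<0.912 .
\]
On the other hand, $1-(S-S_*)^2\ge1-(1-1/\sqrt2)^2>0.914$. This proves \eqref{eq:load} for $x\ge1/2$, and shows that the maximizer $x_*$ is below $1/2$.

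Now let $x\le1/2$. Differentiation gives
\[
F''(x)=-\frac{\theta\big(S^2-\rho x^2(2+x/S)\big)}{xS^2(x+S)^2}.
\]
Since $x\le S$, the bracket is at least $\theta-2\rho x^2\ge1/4$. Also $\theta/S^2\ge4/5$ and $x(x+S)^2\le9/8$. Hence $F''\le-1/6$, and $F_*-F\ge(x-x_*)^2/12$. On this range $(dS/dx)^2=(\rho x/S)^2\le1/8$. Therefore
\[
F_*-F\ge\tfrac23(S-S_*)^2\ge F_*(S-S_*)^2,
\]
which is \eqref{eq:load}.

\end{document}
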